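# The Price of Risk Sensitivity in Non-Parametric Bandits with Unknown Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, up to logarithmic factors, the minimax regret of bandits under *Cumulative Prospect Theory* (CPT) when both the mean reward and the arm-dependent noise law are unknown. The result covers every symmetric convex class $\mathcal F$ of means, every such class $\mathcal G$ describing how the noise CDF varies across arms, and every nondecreasing probability weight $w$. The noise needs only bounded support and a bounded density. Let $\mathcal E_{\mathcal F}(n)$ and $\mathcal E_{\mathcal G}(n)$ be the *risk-neutral* per-round minimax rates of the two classes at horizon $n$, on the hardest subset of arms. For every $w$ other than the identity, the corresponding CPT regret is

$$
T\,\mathcal E_{\mathcal F}(T)+T\sup\Big\{w(q)-w(p):\ 0<q-p\le \mathcal E_{\mathcal G}\Big(\frac{T}{\min\{q,1-p\}}\Big)\Big\}.
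$$

No Eluder dimension, covering number or density lower bound appears. For the Tversky–Kahneman weight with curvature $\gamma$, and a class with risk-neutral regret $T^\theta$, risk sensitivity is free *exactly when* $\gamma\ge\theta$. For Matérn kernels the minimax regret is $T^{(\nu+d)/(2\nu+d)}+T^{1-\gamma\nu/(\nu+d)}$.

## 1 Introduction

CPT [TK92] evaluates a random reward after passing its tail probabilities through a weight function. The weights fitted to human choices are infinitely steep at probabilities $0$ and $1$. A learner acting for such a person must therefore learn about events that it rarely sees, and with many arms it must do so mostly at arms that it never pulls.

Consider choosing a route when the chance of a severe delay varies smoothly from route to route. A risk-neutral learner can ignore a pocket of routes where this chance differs by $10^{-4}$. Under the weight $p^{0.4}$, the same difference can be worth $0.025$. Smoothness allows many more pockets at the first scale than at the second, so weighting changes the effective size of the function class.

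Earlier work leaves this effect unresolved. For $K$ arms and a $\gamma$-Hölder weight, [KPG+16] obtain regret $\widetilde O(K^{\gamma/2}T^{1-\gamma/2})$, with a lower bound for one specially constructed weight. Their linear model assumes a known noise law. Near-optimal results exist for CVaR, whose weight is Lipschitz, with finitely many arms [WKS23] and with Matérn kernels [Tak22].

The closest work is by Dey, Bhore and Ghosh [DBG26]. They show that with *known* noise, CPT bandits retain the risk-neutral upper bounds for general function classes. For unknown noise, they assume a density between $p_{\min}>0$ and $p_{\max}$. They pay for $p_{\max}/p_{\min}$, a distributional Eluder dimension and a covering number. They note that this analysis loses the Matérn rate and is conservative for rare events, and they ask for a complexity measure better suited to CPT. We are led to ask:

> *When the noise must be learned, what does risk sensitivity cost, and when is it free?*

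### 1.1 Summary of contributions

**Minimax characterization:** Theorems 1 and 2 give matching bounds for every pair of symmetric convex classes and every weight. The costs of learning the mean and the noise add. Events of probability $p$ are learned at the risk-neutral rate for horizon $T/p$.

**A sharp threshold:** Corollary 4 shows that the Tversky–Kahneman weight is free exactly when its curvature is at least the risk-neutral regret exponent. With the classical value $\gamma=0.61$ and a Matérn-$5/2$ kernel, it is free in dimension one and polynomially costly in every higher dimension.

**Weight-free learning:** Our confidence sets are built without reference to $w$ and achieve the optimal width for all weights at once.

**Recovering the kernel rate:** Under the density assumptions of [DBG26], Theorem 3 recovers the known-CDF kernel rate for their parametric noise family, as left open in their Section 5.2.4.

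## 2 Problem Formulation

Let $\mathcal A$ be a finite set of arms. Its size enters only through logarithms, and Section 5 treats continuous domains. A *class* is a convex set $\mathcal G\subseteq\mathbb R^{\mathcal A}$ with $\mathcal G=-\mathcal G$ that is unchanged by adding constant functions. To fix the scale, we require it to contain a function with minimum $0$ and maximum $1$. Linear spaces and balls of RKHS, Hölder, Besov or variation norms are examples, once constants are added.

Fix classes $\mathcal F,\mathcal G$ and a constant $p_{\max}\ge5$. The learner is given a *menu*, that is, a nonempty set $B\subseteq\mathcal A$. Pulling $a\in B$ returns an independent copy of $f(a)+\epsilon_a$. Write $S(z\mid a)=\mathbb P(\epsilon_a>z)$. An *instance on $B$* satisfies three conditions:

1. $f$ is the restriction to $B$ of a member of $\mathcal F$, and $|f|\le2$.
2. Each $\epsilon_a$ has mean zero, lies in $[-1,1]$, and has density at most $p_{\max}$.
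3. For each $z$, the function $S(z\mid\cdot)$ is the restriction to $B$ of a member of $\mathcal G$.

The noise is thus non-parametric in both the outcome and the arm, and its density may vanish.

A *weight* is a nondecreasing $w:[0,1]\to[0,1]$ with $w(0)=0$ and $w(1)=1$. As in [DBG26], a reward with mean $m$ and noise survival function $S$ has CPT value

$$
\mathcal V(m,S)=\int_{-m}^{\infty}w(S(z))\,dz-\int_{-\infty}^{-m}w(1-S(z))\,dz. \tag{1}
$$

Both integrands lie in $[0,1]$, so $\mathcal V$ is $2$-Lipschitz in $m$ [KPG+16, DBG26].

**CPT Regret.** Put $\mathcal V_a=\mathcal V(f(a),S(\cdot\mid a))$ and $R(T)=\sum_{t\le T}(\max_{a\in B}\mathcal V_a-\mathcal V_{a_t})$. For $T\ge2$, the minimax regret is

$$
\mathfrak R_w(T)=\max_{B}\ \inf_{\text{policies}}\ \sup_{\text{instances on }B}\mathbb E\,R(T).
$$

The notation $\widetilde O,\widetilde\Theta$ hides powers of $\log(T|\mathcal A|)$.

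## 3 Tail-Localized CPT Bandits (`TLCB`)

**Design Philosophy.** A small tail probability can be estimated accurately only from arms where that probability is also small, since other arms contribute too much variance. Which arms qualify is unknown and depends on the threshold $z$. We therefore descend through the probability levels $h=1,\frac12,\frac14,\dots$. The estimates at one level certify where each arm's tail falls below the next.

In a phase with parameter $n$, level $h$ is estimated to accuracy about $\delta_n(h)$. This quantity and $\bar{\mathcal E}_{\mathcal F}$ are defined in Section 4. For a failure probability $\eta\in(0,1)$, set

$$
L=\log(2T|\mathcal A|/\eta),\qquad \Lambda=2+\log_2n,\qquad \kappa=49\,p_{\max}\Lambda .
$$

**Algorithm 1 (`TLCB`).** For $n=1,2,4,\dots$, until $T$ pulls have been made:

1. Estimate $\hat f$ on $B$ to accuracy $48\bar{\mathcal E}_{\mathcal F}(n)$ (Appendix B.3).
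2. For $a\in B$, let $\mathcal C_0(a)$ contain all continuous survival functions of laws on $[-1,1]$. For $j=0,1,\dots$:
   - Set $h_j=2^{-j}$ and $t_j(a)=\min\{t\in[-1,1]:U(t)\le h_j\text{ for all }U\in\mathcal C_j(a)\}$.
   - If $\delta_n(h_j)\ge h_j$, set $\mathcal C^+(a)=\mathcal C_j(a)$ and leave the loop.
   - Otherwise compute $\hat S_j$ by Lemma 10 with inputs $h_j,t_j$, and set
   $$\mathcal C_{j+1}(a)=\Big\{U\in\mathcal C_j(a):\int_{t_j(a)}^1|U(z)-\hat S_j(z\mid a)|\,dz\le\kappa\,\delta_n(h_j)\Big\}.$$
3. Repeat Step 2 with negated rewards to obtain $\mathcal C^-(a)$.
4. Let $\mathcal M(a)$ contain the pairs $(m,U)$ with $|m-\hat f(a)|\le48\bar{\mathcal E}_{\mathcal F}(n)$, $U\in\mathcal C^+(a)$ and $1-U(-\,\cdot)\in\mathcal C^-(a)$. Pull arbitrary arms of $B$ until the phase has length $n\lceil C_0L^6\rceil$.
5. Replace $B$ by $\{a\in B:\sup_{\mathcal M(a)}\mathcal V\ge\max_{b\in B}\inf_{\mathcal M(b)}\mathcal V\}$.

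Here $C_0$ is an absolute constant. If a confidence set becomes empty, the algorithm continues arbitrarily.

**Modular Design.** Only Step 5 uses $w$. It is the elimination rule of `CPT-BPE` [DBG26], which follows [LS22]. Our guarantees are statistical, and we make no claim about running time for general classes.

## 4 Main Results

**Complexity Measure.** We ask how large a member of the class can be while remaining small under the best sampling design.

**Definition (Design width).** For real $n>0$, let

$$
\mathcal E_{\mathcal G}(n;B)=\inf_{\pi\in\Delta(B)}\ \sup\Big\{\max_{B}|g|:\ g\in\mathcal G,\ \mathbb E_\pi g^2\le\frac1n\Big\}.
$$

Set $\mathcal E_{\mathcal G}(n)=\max_B\mathcal E_{\mathcal G}(n;B)$ and $\bar{\mathcal E}_{\mathcal G}=\min\{1,\mathcal E_{\mathcal G}\}$.

**Definition (Distorted design width).** Put $\delta_n(h)=\mathcal E_{\mathcal G}(n/h)$ and $v(p,q)=\min\{q,1-p\}$. An interval $[p,q]\subseteq[0,1]$ is *$n$-admissible* if $0<q-p\le\delta_n(v(p,q))$. Define

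$$
\Psi_w(n)=\sup\{w(q)-w(p):\ [p,q]\text{ is }n\text{-admissible}\}.
$$

### 4.1 Minimax regret

**Theorem 1 (Regret of `TLCB`).** There is an absolute constant $C$ such that, for every weight, menu and instance, with probability at least $1-\eta$,

$$
R(T)\le C L^5\,T\big(\bar{\mathcal E}_{\mathcal F}(T)+p_{\max}\Psi_w(T)\big).
$$

**Theorem 2 (Minimax CPT regret).** For every weight $w$ other than the identity there is $c_w>0$, depending only on $w$, such that

$$
\mathfrak R_w(T)\ge c_w\,T\Big(\bar{\mathcal E}_{\mathcal F}(T)+\frac{\Psi_w(T)}{\log T}\Big).
$$

Consequently, for fixed $w$ and $p_{\max}$,

$$
\mathfrak R_w(T)=\widetilde\Theta\big(T\bar{\mathcal E}_{\mathcal F}(T)+T\Psi_w(T)\big).
$$

For the identity weight, $\mathfrak R_w(T)=\widetilde\Theta(T\bar{\mathcal E}_{\mathcal F}(T))$.

The last statement identifies the design width with the risk-neutral minimax rate.

**Remark (Eluder dimension).** If $\dim_E(\mathcal G,\alpha)\le n\alpha^2$, then $\mathcal E_{\mathcal G}(n)\le\alpha$. To see this, take $\pi$ uniform on a maximal $\alpha$-independent sequence in $B$ and compare $g$ with $0$. Theorem 1 thus also gives Eluder bounds with no covering number.

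**Remark (Particular weights).** Every interval of length at most $1/T$ is $T$-admissible. Hence the Prelec weight $\exp(-(\log 1/p)^\alpha)$, $0<\alpha<1$, forces regret $T^{1-o(1)}$, and a discontinuous weight forces regret $\widetilde\Theta(T)$. The CVaR weight $(p-1+\alpha)_+/\alpha$ has $\Psi_w(T)\le\mathcal E_{\mathcal G}(T/\alpha)/\alpha$.

*Proof Strategy:* Convex duality expresses each arm's CDF, approximately, as a signed average of CDFs under one design. Two obstacles remain.

First, residuals are centered at estimated means, and signed averaging can amplify the resulting bias polynomially. A multilevel estimator removes this bias.

Second, the arms usable at level $h$ change with $z$, so one design cannot serve all thresholds. We give each dyadic interval $J$ of thresholds its own design and show that $\widetilde O(n|J|)$ pulls suffice for it. These budgets sum to $\widetilde O(n)$.

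The upper bound is proved in Appendices B and C, and the lower bound in Appendix D.

### 4.2 Extension: densities bounded below

**Theorem 3 (Regret with a density floor).** Suppose also that every noise density is at least $p_{\min}$ on $[-1,1]$. For every weight, a variant of `TLCB` satisfies

$$
\mathbb E R(T)=\widetilde O\Big(T\bar{\mathcal E}_{\mathcal F}(T)+\frac{p_{\max}}{p_{\min}}\,T\bar{\mathcal E}_{\mathcal G}(T)\Big).
$$

## 5 Special cases: Linear & Kernel CPT bandits

### 5.1 When risk sensitivity is free

Let $w_\gamma(p)=p^\gamma/(p^\gamma+(1-p)^\gamma)^{1/\gamma}$, for any $\gamma\in(0,1)$ that makes it nondecreasing (roughly $\gamma\ge0.28$).

**Corollary 4 (Sharp threshold).** For every class $\mathcal G$,

$$
\Psi_{w_\gamma}(T)\asymp_\gamma\sup_{0<h\le1}h^{\gamma-1}\min\{h,\mathcal E_{\mathcal G}(T/h)\}. \tag{2}
$$

Suppose that $\mathcal F=\mathcal G$ and $n\,\mathcal E_{\mathcal G}(n)=\widetilde\Theta(n^\theta)$ for $T\le n\le T^2$, where $\theta\in[\frac12,1)$. Then

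$$
\mathfrak R_{w_\gamma}(T)=\widetilde\Theta\big(T^{\theta}+T^{1-\gamma(1-\theta)/\theta}\big).
$$

This is the risk-neutral rate if and only if $\gamma\ge\theta$.

### 5.2 Linear and kernel classes

If $\mathcal G$ is a linear space of dimension $k$, the Kiefer–Wolfowitz theorem [KW60] gives $\mathcal E_{\mathcal G}(n)=\mathcal E_{\mathcal G}(n;\mathcal A)=\sqrt{k/n}$. This includes $k$ unrelated arms.

For a kernel with $\mathcal K(a,a)\le1$, let $\gamma_n$ be the maximum information gain of $1+\mathcal K$ at regularization $1$. It exceeds that of $\mathcal K$ by at most $\frac12\log(1+n)$.

**Lemma 5 (Design width of an RKHS ball).** Let $\mathcal G=\{c+g:c\in\mathbb R,\ \|g\|_{\mathcal K}\le R\}$ with $R\ge1$. For integers $n\ge1$,

$$
\sqrt{\frac{\gamma_n}{n(1+\log(1+4n))}}\le\mathcal E_{\mathcal G}(n;\mathcal A)\le\mathcal E_{\mathcal G}(n)\le CR\sqrt{\frac{\gamma_n}{n}} .
$$

Information gain therefore determines the CPT regret for every kernel and every weight.

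The $k$-parameter noise family of [DBG26] has its functions $S(z\mid\cdot)$ in a space of dimension $k+1$. With an RKHS mean, Theorem 3 gives $\widetilde O(\sqrt{T\gamma_T}+\sqrt{kT})$ for every weight. This recovers the known-CDF Matérn exponent.

| $\mathcal F=\mathcal G$ | Risk-neutral regret | CPT regret with unknown noise | Free iff |
|---|---|---|---|
| Dimension $k\le T$ | $\sqrt{kT}$ | $\sqrt{kT}+k^\gamma T^{1-\gamma}$ | $\gamma\ge\frac12$ |
| Sq. Exp. on $[0,1]^d$ | $\sqrt T$ | $\sqrt T+T^{1-\gamma}$ | $\gamma\ge\frac12$ |
| Matérn on $[0,1]^d$ | $T^{\frac{\nu+d}{2\nu+d}}$ | $T^{\frac{\nu+d}{2\nu+d}}+T^{1-\frac{\gamma\nu}{\nu+d}}$ | $\gamma\ge\frac{\nu+d}{2\nu+d}$ |

*Table 1: Minimax rates for $w_\gamma$, up to logarithms. In each row both bounds hold on the full action space, with no maximum over menus (Appendix E).*

## 6 Conclusion

For symmetric convex classes, CPT regret with unknown noise is determined by the weight and the risk-neutral learning curves. Rare events probe the noise class's curve beyond the actual horizon, which is why richer classes tolerate less distortion. Non-convex classes, noise with atoms, the exact dependence on a density floor, and the optimal logarithmic factors remain open.

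## References

- [Bul11] A. Bull. Convergence rates of efficient global optimization algorithms. *JMLR*, 2011.
- [CFH+24] F. Chen, D. Foster, Y. Han, J. Qian, A. Rakhlin, Y. Xu. Assouad, Fano, and Le Cam with interaction. arXiv:2410.05117.
- [CJK21] R. Camilleri, K. Jamieson, J. Katz-Samuels. High-dimensional experimental design and kernel bandits. *ICML*, 2021.
- [DBG26] D. Dey, S. Bhore, A. Ghosh. Risk-sensitive non-parametric and kernel bandits. arXiv:2611.06489.
- [Don94] D. Donoho. Statistical estimation and optimal recovery. *Ann. Statist.*, 1994.
- [FKQR21] D. Foster, S. Kakade, J. Qian, A. Rakhlin. The statistical complexity of interactive decision making. arXiv:2112.13487.
- [FRSX21] D. Foster, A. Rakhlin, D. Simchi-Levi, Y. Xu. Instance-dependent complexity of contextual bandits and reinforcement learning. *COLT*, 2021.
- [Gil08] M. Giles. Multilevel Monte Carlo path simulation. *Oper. Res.*, 2008.
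- [HS16] D. Hsu, S. Sabato. Loss minimization and parameter estimation with heavy tails. *JMLR*, 2016.
- [JAT26] D. Janz, A. Akhavan, A. Tsybakov. Maximum effective dimension and information gain. arXiv:2608.24450.
- [JZ03] B. Jones, R. Zitikis. Empirical estimation of risk measures and related quantities. *N. Am. Actuar. J.*, 2003.
- [KPG+16] R. Kolla, Prashanth L. A., A. Gopalan, K. Jagannathan, M. Fu, S. Marcus. Bandit algorithms to emulate human decision making using probabilistic distortions. arXiv:1611.10283.
- [KW60] J. Kiefer, J. Wolfowitz. The equivalence of two extremum problems. *Canad. J. Math.*, 1960.
- [LS22] Z. Li, J. Scarlett. Gaussian process bandit optimization with few batches. *AISTATS*, 2022.
- [MS26] C. Ma, J. Scarlett. A general $\widetilde\Omega(\sqrt{T\gamma_T})$ lower bound for kernel bandits. arXiv:2610.11082.
- [PR16] T. Patschkowski, A. Rohde. Adaptation to lowest density regions with application to support recovery. *Ann. Statist.*, 2016.
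- [Tak22] S. Takemori. Distributionally-aware kernelized bandit problems for risk aversion. *ICML*, 2022.
- [TK92] A. Tversky, D. Kahneman. Advances in prospect theory. *J. Risk Uncertain.*, 1992.
- [WKS23] K. Wang, N. Kallus, W. Sun. Near-minimax-optimal risk-sensitive reinforcement learning with CVaR. arXiv:2302.03201.

## A Other Related Works

The design width is the modulus of continuity of [Don94], optimized over designs. It is related to the disagreement coefficient of [FRSX21], and for kernels it is essentially the design value of [CJK21]. That convexity removes covering numbers from *risk-neutral* regret is known [FKQR21, CFH+24]. Those arguments use linearity of the objective, which CPT lacks.

Our hard priors play the role of the functions that [MS26] construct to prove the risk-neutral lower bound for general kernels. We use the same split into large and small effective dimension.

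The small variance of rare events is exploited for CVaR in [WKS23] and for density estimation in [PR16]. The exponent $1/2$ is a familiar boundary for root-$n$ estimation of a single distorted expectation [JZ03]. Lemma 8 combines multilevel Monte Carlo [Gil08] with the Nemirovski–Yudin median trick, as presented in [HS16].

## B Technical Details for Section 4

Throughout, $P=p_{\max}$, and $C$ denotes absolute constants.

### B.1 Properties of the widths

Constant functions and the uniform design show that $n^{-1/2}\le\mathcal E_{\mathcal G}(n)\le\sqrt{|\mathcal A|/n}$. The width is nonincreasing in $n$. If $g$ is feasible for $n$ and $n'\ge n$, then $\sqrt{n/n'}\,g$ is feasible for $n'$. Hence $\sqrt n\,\mathcal E_{\mathcal G}(n)$ is nondecreasing. Writing $\delta=\delta_n$, we obtain

$$
\delta(h)\ge\sqrt{h/n},\qquad \sqrt{h'/h}\;\delta(h)\le\delta(h')\le\delta(h)\quad(h'\le h). \tag{3}
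$$

In particular, $h/\delta(h)$ is nondecreasing. Since $q-p\le v(p,q)$, every interval of length at most $1/n$ is admissible.

**Lemma 6 (Weight increments).**

(a) Nondegenerate subintervals of admissible intervals are admissible.

(b) For all $0\le p<q\le1$,
$$
w(q)-w(p)\le\Big(2+\frac{3(q-p)}{\delta(v(p,q))}\Big)\Psi_w(n).
$$

(c) For $n\le T$, $\Psi_w(n)\le5\sqrt{T/n}\,\Psi_w(T)$.

*Proof.* (a) If $[p',q']\subseteq[p,q]$ and the latter is admissible, then
$$
q'-p'\le\frac{q'}{q}(q-p)\le\frac{q'}q\,\delta(q)\le\delta(q').
$$
By reflection, $q'-p'\le\delta(1-p')$.

(b) First let $q\le\frac12$. Put $k=\lceil2(q-p)/\delta(q)\rceil$, and choose $p=x_0<\dots<x_k=q$ with equally spaced square roots. Then
$$
x_i-x_{i-1}\le\frac{2\sqrt{x_i}\,(q-p)}{k\sqrt q}\le\sqrt{x_i/q}\;\delta(q)\le\delta(x_i).
$$
Each piece is admissible, so $w(q)-w(p)\le k\Psi_w(n)$. The case $p\ge\frac12$ is symmetric. Otherwise split at $\frac12$ and use $\delta(\frac12)\ge\delta(v(p,q))/\sqrt2$.

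(c) Apply (b) at horizon $T$, using $\delta_n\le\sqrt{T/n}\,\delta_T$. ∎

### B.2 Extrapolating across arms

The next lemma is the standard duality of optimal recovery [Don94].

**Lemma 7 (Linear extrapolation).** Let $B$ be a menu, $N>0$ and $\mathcal E=\mathcal E_{\mathcal G}(N)$. There are $\pi\in\Delta(B)$ and functions $\lambda_a:B\to\mathbb R$, $a\in B$, such that
$$
\mathbb E_\pi\lambda_a^2\le4N\mathcal E^2,\qquad |g(a)-\mathbb E_\pi[\lambda_ag]|\le2\mathcal E\quad\text{for all }g\in\mathcal G .
$$

*Proof.* Choose $\pi$ for which the supremum defining the width is at most $2\mathcal E$. Let $\|\cdot\|_{\mathcal G}$ be the gauge seminorm on the span $E$ of $\mathcal G$. By scaling,
$$
|g(a)|\le2\mathcal E\max\{\|g\|_{\mathcal G},\sqrt N\|g\|_{L^2(\pi)}\},\qquad g\in E.
$$
By Hahn–Banach, the functional $(g,g)\mapsto g(a)$ extends to $E\times L^2(\pi)$ with the same bound. Write the extension as $(g,u)\mapsto\ell(g)+\mathbb E_\pi[\lambda_au]$. Setting each argument to zero in turn gives the two claims. ∎

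A bias in estimates of $g(b)$ may be multiplied by $\|\lambda_a\|_{L^2(\pi)}$. The next lemma avoids this loss.

**Lemma 8 (Extrapolation from biased estimates).** Let $\theta$ map $B$ to a separable Hilbert space, with $\|\theta(b)\|\le2$. Let $m\ge2$ and $\beta>0$, and suppose that for all $a\in B$,
$$
\mathbb E_\pi\lambda_a^2\le m,\qquad\|\theta(a)-\mathbb E_\pi[\lambda_a\theta]\|\le\beta .
$$
Let $\tau_0$ be a positive integer. Suppose that for each integer $\tau\ge\tau_0$, $2\tau$ pulls of any arm $b$ produce $Y_\tau(b)$ with
$$
\mathbb E\|Y_\tau(b)-\theta(b)\|^2\le\beta^2\tau_0/\tau .
$$
Then one can compute $\hat\theta$ with $\max_a\|\hat\theta(a)-\theta(a)\|\le24\beta$, with probability at least $1-\eta'$, from at most
$$
Cm\tau_0\log^4\big(m|B|(2+1/\beta)/\eta'\big)
$$
pulls in $B$. The schedule of pulls does not depend on the observations.

*Proof.* Start with $\hat\theta=0$ and $\rho=2$. Given $\hat\theta$ with maximal error at most $\rho$, where $\rho>24\beta$, we show how to reduce the error to $\rho/2$.

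Let $k=\lceil\log_2m\rceil$, $Y^0=\hat\theta$, and $Y^j=Y_{2^j\tau_0}$ for $1\le j\le k$. Then $\mathbb E\|Y^j(b)-\theta(b)\|^2\le2^{-j}\rho^2$ for $0\le j\le k$. For $j\ge1$, let $D_j(a)$ be the average of $M_j=\lceil2^{12}km2^{-j}\rceil$ independent copies of
$$
\lambda_a(b)\big(Y^j(b)-Y^{j-1}(b)\big),\qquad b\sim\pi .
$$
Each copy uses fresh pulls, and the same draws serve all $a$. Put
$$
\tilde\theta(a)=\mathbb E_\pi[\lambda_a\hat\theta]+\sum_{j=1}^kD_j(a).
$$

The expectations telescope to $\mathbb E_\pi[\lambda_a\,\mathbb EY^k]$. The bias is therefore at most $\beta+\sqrt m\,2^{-k/2}\beta\le2\beta$. Each copy has second moment at most $6m2^{-j}\rho^2$, so the total variance is at most $6\cdot2^{-12}\rho^2$. By Chebyshev's inequality, the error at $a$ is at most $s=2\beta+\rho/12$ with probability at least $3/4$. This uses at most $3\tau_0\sum_j2^jM_j\le Ck^2m\tau_0$ pulls.

Repeat the construction $C\log(2|B|/\eta'')$ times. By Hoeffding's inequality, with probability at least $1-\eta''$, for every $a$ more than half of the repetitions have error at most $s$. For each $a$, select a repetition that is within $2s$ of more than half of them. Its error is at most $3s=6\beta+\rho/4\le\rho/2$.

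At most $C\log(2+1/\beta)$ halvings are needed. Divide $\eta'$ equally among them. ∎

### B.3 Estimating the mean

Let $\mathcal E=\mathcal E_{\mathcal F}(n)$. If $\mathcal E\ge1$, take $\hat f=0$. Otherwise apply Lemma 7 to $\mathcal F$ with $N=n$. Then apply Lemma 8 to sample means, with
$$
\beta=2\mathcal E,\qquad m=4n\mathcal E^2,\qquad \tau_0=\lceil\mathcal E^{-2}\rceil .
$$
The error is at most $48\mathcal E$, and $m\tau_0\le8n$.

### B.4 Estimating one probability level

From $2\tau$ pulls of $b$, let $\bar r$ be the average of the first $\tau$ rewards, and define
$$
Y_\tau(b)(z)=\frac1\tau\sum_{i=\tau+1}^{2\tau}\mathbf 1\{r_i-\bar r>z\}. \tag{4}
$$

**Lemma 9 (Residuals in the tail).** Suppose $S(t\mid b)\le h$, where $t\ge-1$. If $\sigma>0$ and $\tau\ge1/(\sigma h)$, then
$$
\mathbb E\int_{[t+\sigma,1]}\big(Y_\tau(b)(z)-S(z\mid b)\big)^2dz\le\frac{4P^2h}{\tau}.
$$

*Proof.* Write $S=S(\cdot\mid b)$ and $e=\bar r-f(b)$. Then $\mathbb Ee^2\le1/\tau$ and $\mathbb Ee^4\le3/\tau^2$. As $S$ is nonincreasing and $P$-Lipschitz, every $z\ge t+\sigma-|e|$ satisfies
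$$
S(z)\le h+P(|e|-\sigma)_+\le h+Pe^2/\sigma\le u:=h(1+P\tau e^2).
$$
Given $e$, the estimate at $z\ge t+\sigma$ has mean $S(z+e)$ and variance at most $u/\tau$.

For the conditional bias, $|S(z+e)-S(z)|\le P|e|$. By monotonicity, $\int_{t+\sigma}^\infty|S(z+e)-S(z)|\,dz$ equals the integral of $S$ over the interval between $t+\sigma$ and $t+\sigma+e$. This is at most $|e|u$. The integrated squared bias is thus at most $Pe^2u$. In total, the expected error is at most
$$
\mathbb E\big[(2/\tau+Pe^2)u\big]\le(2+3P+3P^2)h/\tau\le4P^2h/\tau .\qquad∎
$$

From now on, each call to Lemma 8 has failure probability $\eta'=\eta/(2T)^C$. The algorithm makes polynomially many calls, each with fresh pulls. A union bound therefore shows that all succeed with probability at least $1-\eta$.

**Lemma 10 (One level).** Suppose $\delta=\delta_n(h)<h\le1$. Suppose we know $t(b)\in[-1,1]$ with $S(t(b)\mid b)\le h$ for all $b\in B$. Using at most $CnL^5$ pulls, one can compute $\hat S$ such that, if all calls to Lemma 8 succeed,
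$$
\int_{t(a)}^1|\hat S(z\mid a)-S(z\mid a)|\,dz\le\kappa\delta\qquad\text{for all }a\in B .
$$

*Proof.* Let $\sigma=\delta/h$. By (3), $n^{-1/2}\le\sigma<1$ and $\delta\ge1/n$. Consider the intervals $J$ obtained by repeatedly bisecting $[-1,1]$ whose length $\ell$ is at least $\sigma$. There are at most $\Lambda$ distinct lengths. Put
$$
B_J=\{b\in B:\ t(b)+\sigma\le\min J\}.
$$
For each nonempty $B_J$, apply Lemma 7 on $B_J$ with $N=n/h$. Then apply Lemma 8 in $L^2(J)$ to $\theta(b)=S(\cdot\mid b)$ and the estimates (4), with
$$
m=\frac{4n\delta^2}{h},\qquad\tau_0=\Big\lceil\frac{\ell h}{\delta^2}\Big\rceil,\qquad\beta=\frac{2P\delta}{\sqrt\ell}.
$$

We check the hypotheses. We have $4\le m\le4n$. Lemma 7 applies at each $z$, so the extrapolation error in $L^2(J)$ is at most $2\delta\sqrt\ell\le\beta$. Next, $\ell h/\delta^2\ge1/\delta=1/(\sigma h)\ge1$. Hence Lemma 9 applies for all $\tau\ge\tau_0$, and $4P^2h\le\beta^2\tau_0$.

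By Cauchy–Schwarz, the resulting $L^1(J)$ error is at most $24\beta\sqrt\ell=48P\delta$ for every $a\in B_J$. Since $m\tau_0\le8n\ell$, the call uses at most $Cn\ell L^4$ pulls. The lengths of all the intervals sum to at most $2\Lambda$, which gives the stated cost.

Fix $a$, and round $\min\{t(a)+\sigma,1\}$ up to the finest grid, whose mesh is less than $2\sigma$. By binary expansion, the segment from this point to $1$ is a union of at most $\Lambda$ intervals $J$, each with $a\in B_J$. Use their estimates on that segment. The rest of $[t(a),1]$ has length at most $3\sigma$, and there we set $\hat S=0$. The total error is at most $48P\Lambda\delta+3\sigma h\le\kappa\delta$. ∎

### B.5 Mapping confidence sets to distorted value

**Proposition 11 (Simultaneous CPT confidence).** Steps 1–3 use at most $CnL^6$ pulls. If all calls to Lemma 8 succeed, then each $\mathcal M(a)$ contains the true pair. Moreover, for every weight $w$ and every $(m,U)\in\mathcal M(a)$,
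$$
|\mathcal V(m,U)-\mathcal V_a|\le\Delta(n):=C\big(\bar{\mathcal E}_{\mathcal F}(n)+PL^2\Psi_w(n)\big).
$$

*Proof.* By (3), the loop in Step 2 stops at an index $j_*\le\lceil\log_2n\rceil\le\Lambda$. This gives the cost.

Fix $a$, drop it from the notation, and put $\delta_j=\delta(h_j)$. If $S\in\mathcal C_j$ at every arm, then $S(t_j)\le h_j$ at every arm, and Lemma 10 gives $S\in\mathcal C_{j+1}$. So $S\in\mathcal C^+$. The negated noise has survival function $1-S(-z\mid\cdot)$ and also satisfies our assumptions. Hence the true pair lies in $\mathcal M$.

We claim that every $U\in\mathcal C^+$ satisfies
$$
\int_{-1}^1\frac{|U-S|}{\delta(\max\{U,S\})}\,dz\le12\kappa\Lambda+2, \tag{5}
$$
where the integrand is $0$ when $U=S$. Since $t_0=-1$, the sets $I_j=[t_j,t_{j+1})$, $j<j_*$, together with $[t_{j_*},1]$, cover $[-1,1]$. Some may be empty. For $z\ge t_j$ we have $U,S\le h_j$, so the integrand is at most $h_j/\delta_j$. The last set therefore contributes at most $2$. We split each $I_j$ into two parts.

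*The part where $S\ge h_j/4$.* Here the denominator is at least $\delta_j/2$. Both functions lie in $\mathcal C_{j+1}$, so $\int_{t_j}^1|U-S|\le2\kappa\delta_j$. This part contributes at most $4\kappa$.

*The part where $S<h_j/4$.* Take any $y\in I_j$. By the definition of $t_{j+1}$, some $W\in\mathcal C_{j+1}$ has $W(y)>h_j/2$, and hence $W>h_j/2$ on $[t_j,y]$. Since $\int_{t_j}^1|W-S|\le2\kappa\delta_j$, the subset of $[t_j,y]$ where $S<h_j/4$ has measure at most $8\kappa\delta_j/h_j$. Letting $y\uparrow t_{j+1}$ shows that this part contributes at most $8\kappa$.

This proves (5). Step 3 gives the same bound with $\max\{1-U,1-S\}$ in the denominator.

Now apply Lemma 6(b) at each $z$ to the pair $U,S$, or to the pair $1-U,1-S$, as (1) requires. In both cases $v$ is the smaller of $\max\{U,S\}$ and $\max\{1-U,1-S\}$. Thus $1/\delta(v)$ is at most the sum of the two reciprocals just controlled, and
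$$
|\mathcal V(m,U)-\mathcal V(m,S)|\le\big(4+6(12\kappa\Lambda+2)\big)\Psi_w(n).
$$
Finally, $|m-f(a)|\le96\bar{\mathcal E}_{\mathcal F}(n)$, and $\mathcal V$ is $2$-Lipschitz in $m$. ∎

## C Omitted Proofs from Section 4

### C.1 Proof of Theorem 1

Work on the event that all calls succeed, and put $K=\lceil C_0L^6\rceil$. By Proposition 11, an optimal arm is never eliminated. Every arm that survives phase $n$ has gap at most $2\Delta(n)$. Appendix B.1 gives $\Delta(n)\le5\sqrt{T/n}\,\Delta(T)$.

All gaps are at most $6$. Phase $2n$ has length $2nK$, and it starts only if $nK\le T$. Summing over powers of two,
$$
R(T)\le6\min\{K,T\}+\sum_{n\le T/K}4nK\Delta(n)\le6\sqrt{KT}+C\sqrt K\,T\Delta(T).
$$
Since $T\bar{\mathcal E}_{\mathcal F}(T)\ge\sqrt T$, the theorem follows. Taking $\eta=1/T$ gives the bound in expectation.

For the identity weight, $\mathcal V_a=f(a)$. Eliminating by Step 1 alone then gives $\widetilde O(T\bar{\mathcal E}_{\mathcal F}(T))$. ∎

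### C.2 Proof of Theorem 3

We replace Steps 2 and 3 by a uniform band. Let $\mathcal E=\mathcal E_{\mathcal G}(n)$, and assume $\mathcal E<1$, since otherwise the trivial band suffices.

At a fixed $z$, the estimate (4) has mean squared error at most $(1+P^2)/\tau$. Apply Lemma 7 with $N=n$, and apply Lemma 8 to $\theta=S(z\mid\cdot)$ with
$$
\beta=2P\mathcal E,\qquad m=4n\mathcal E^2,\qquad\tau_0=\lceil\mathcal E^{-2}\rceil .
$$
The schedule does not depend on $z$, so the same $CnL^4$ pulls serve a grid of thresholds with mesh $\mathcal E$. A union bound and the Lipschitz property give a band that contains $S$, and whose members are within $\xi=CP\mathcal E$ of $S$ everywhere.

Extend $w$ by constants outside $[0,1]$. The substitution $y=S(z)$ gives
$$
\int_{-1}^1\big[w(S+\xi)-w(S-\xi)\big]dz\le\frac1{p_{\min}}\int_0^1\big[w(y+\xi)-w(y-\xi)\big]dy\le\frac{2\xi}{p_{\min}} .
$$
The same holds for $1-S$. This is essentially the CDF stability bound of [DBG26]. Appendix C.1 now applies with $\Delta(n)=C(\bar{\mathcal E}_{\mathcal F}(n)+P\bar{\mathcal E}_{\mathcal G}(n)/p_{\min})$. ∎

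## D Lower Bounds

Write $\mathfrak R=\mathfrak R_w(T)$ and $\delta=\delta_T$. For a reward law $Q$, let $\mathcal V(Q)$ be its CPT value. Let $H^2$ be the squared $L^2$ distance between square roots of densities.

### D.1 Hard priors

A *hard prior of height $s$ for horizon $n$* on a menu $B$ is a finitely supported law of a member $g$ of the class such that $\max_Bg=\max_B|g|=s$ and, for every $b\in B$,
$$
\mathbb P(|g(b)|\le s/2)\ge\tfrac12,\qquad\mathbb E\,g(b)^2\le10^{-4}/n .
$$

**Lemma 12 (Existence).** For any class $\mathcal G$ and any $0<s\le10^{-3}\bar{\mathcal E}_{\mathcal G}(n)$, some menu carries such a prior.

*Proof.* Let $\mathcal E=\mathcal E_{\mathcal G}(n)$ and $D=n\mathcal E^2$. For the second moment it suffices to show $\mathbb Eg(b)^2\le64s^2/D$.

If $D<64$, take $B=\mathcal A$ and $g_0\in\mathcal G$ with minimum $0$ and maximum $1$. The uniform law on $\{sg_0,\,s(1-g_0)\}$ works.

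If $D\ge64$, let $B$ attain the maximum defining $\mathcal E$. Let $G_s$ be the set of $g\in\mathcal G$ with $\max_Bg=\max_B|g|=s$. For each $\pi$, some $g\in\mathcal G$ has $\max_B|g|\ge\mathcal E/2$ and $\mathbb E_\pi g^2\le1/n$. Shrinking it, and changing its sign if necessary, gives a member of $G_s$ with $\mathbb E_\pi g^2\le4s^2/D$.

The convex hull of $\{(g(b)^2)_{b\in B}:g\in G_s\}$ must then meet $\{y:\max_by_b<8s^2/D\}$. Otherwise a separating hyperplane would give a $\pi$ with $\mathbb E_\pi g^2\ge8s^2/D$ on all of $G_s$. A point of the intersection defines the prior. Markov's inequality gives $\mathbb P(|g(b)|>s/2)\le32/D\le\frac12$. ∎

**Lemma 13 (Change of measure).** Fix a hard prior of height $s$ for horizon $T/h$ on $B$. Let $(Q_x)_{|x|\le s}$ be reward laws with $H^2(Q_x,Q_0)\le27x^2/h$. Suppose that $b\mapsto Q_{g(b)}$ is an instance for each $g$ in the support. Then every policy has, on one of these instances,
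$$
\mathbb ER(T)\ge\frac T{11}\inf_{|x|\le s/2}\big(\mathcal V(Q_s)-\mathcal V(Q_x)\big).
$$

*Proof.* Let $Z$ be the fraction of rounds with $|g(a_t)|\le s/2$. Some arm has law $Q_s$ and all gaps are nonnegative. It therefore suffices to show $\mathbb EZ\ge1/11$ under the prior.

Let $\mathbb P_0$ draw $g$ from the prior but all rewards from $Q_0$. The actions are then independent of $g$, so $\mathbb E_0Z\ge\frac12$. Let $1+\xi_t$ be the square root of the ratio of the densities of $Q_{g(a_t)}$ and $Q_0$ at $r_t$. Put $H_t^2=H^2(Q_{g(a_t)},Q_0)$.

Given $g$, $a_t$ and the past, $\xi_t$ has mean $-H_t^2/2$ and second moment at most $H_t^2$. Also $\mathbb E_0\sum_tH_t^2\le c:=0.0027$. Hence
$$
\mathbb E_0\sum_t\xi_t^2\le c,\qquad\mathbb E_0\Big|\sum_t\xi_t\Big|\le c/2+\sqrt c .
$$
With $\mathbb P_0$-probability at least $1-6c-4\sqrt c\ge\frac34$, both $\sum\xi_t^2$ and $|\sum\xi_t|$ are at most $\frac14$. On that event, the inequality $\log(1+\xi)\ge\xi-\xi^2$ for $|\xi|\le\frac12$ gives $\prod_t(1+\xi_t)^2\ge e^{-1}$. Thus
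$$
\mathbb EZ\ge\mathbb E_0\Big[Z\prod_t(1+\xi_t)^2\Big]\ge\frac1{4e}\ge\frac1{11}.\qquad∎
$$

### D.2 Proof of Theorem 2

All rewards below are nonnegative, so $\mathcal V(Q)=\int_0^\infty w(Q(z,\infty))\,dz$.

**Step 1: the mean.** Give every arm the noise density $\cos^2(\pi z/2)$ on $[-1,1]$. Let $Q_x$ have mean $\frac32+x$. The square root of this density has a derivative of squared $L^2$ norm $\pi^2/4$, so $H^2(Q_x,Q_0)\le\pi^2x^2/4$. Also $\mathcal V(Q_x)=\mathcal V(Q_0)+x$. Lemmas 12 and 13, applied to $\mathcal F$ with $h=1$, give for every weight
$$
\mathfrak R\ge cT\bar{\mathcal E}_{\mathcal F}(T). \tag{6}
$$

**Step 2: the bulk of the noise.** Suppose $w$ is not affine on $(0,1)$. Its second distributional derivative is then nonzero. So there is $\psi\in C_c^\infty(0,1)$ with $\int\psi=0$, $|\psi|,|\psi'|\le1$, and $\int w\psi'<0$.

For $|x|\le\frac12$, let $Q_x$ have mean $1$ and noise survival function $y+x\psi(y)$, where $y=(1-z)/2$. This noise is centered and has density at most $1$. Moreover $H^2(Q_x,Q_0)\le\chi^2(Q_x\|Q_0)\le x^2$. Since $y+\psi(y)g\in\mathcal G$, these laws define instances. A change of variables gives
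$$
\mathcal V(Q_x)=2\int_0^1w(y+x\psi(y))\,dy=\mathcal V(Q_0)-2x\int_0^1w\psi'+O_\psi(x^2).
$$
Apply the two lemmas with $h=1$ and $s$ a small $w$-dependent multiple of $\bar{\mathcal E}_{\mathcal G}(T)$. This gives
$$
\mathfrak R\ge c_wT\bar{\mathcal E}_{\mathcal G}(T). \tag{7}
$$

**Step 3: moving one probability while fixing the mean.** For levels $0\le y_1\le y_2\le1$, consider the piecewise linear survival function that takes the values $1,y_2,y_2,y_1,y_1,0$ at $0,\frac15,\dots,1$. Its density is at most $5$ and its mean is $\frac1{10}+\frac25(y_1+y_2)$. Its value is
$$
\tfrac15\big[\bar w(y_2,1)+w(y_2)+\bar w(y_1,y_2)+w(y_1)+\bar w(0,y_1)\big], \tag{8}
$$
where $\bar w(x,y)=\int_0^1w(x+u(y-x))\,du$. The function $\bar w$ is nondecreasing in both arguments, with partial derivatives at most $1/|y-x|$.

Fix a target level $p_0\in[0,1]$ and $s\le0.01$. Choose a compensating level $c$ in $[0.7,0.8]$ if $p_0\le\frac12$, and in $[0.2,0.3]$ otherwise. The integral of $w(c+s)-w(c-s)$ over $c$ is at most $2s$, so we can require $w(c+s)-w(c-s)\le20s$.

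For $|x|\le s$ with $p_0+x\in[0,1]$, let $Q_x$ have the two levels $p_0+x$ and $c-x$. Its mean does not depend on $x$. Its survival function is affine in $x$, with coefficient in $[-1,1]$. Hence $b\mapsto Q_{g(b)}$ is an instance whenever $g\in\mathcal G$ takes values in this range on $B$.

The compensating level stays at distance at least $0.1$ from $0$, from $1$ and from the target level. Moving it within $[c-s,c+s]$ therefore changes (8) by at most $\frac15(20s+40s)=12s$. Every term of (8) is nondecreasing in the target level, so
$$
\mathcal V(Q_s)-\mathcal V(Q_x)\ge\tfrac15\big(w(p_0+s)-w(p_0+x)\big)-12s. \tag{9}
$$

**Step 4: short intervals.** We prove
$$
w(q)-w(p)\le55\,\mathfrak R/T+60\,\bar{\mathcal E}_{\mathcal G}(T) \tag{10}
$$
for two kinds of interval.

*Interior intervals.* Suppose $s:=2(q-p)\le10^{-3}\min\{h,\delta(h)\}$, where $h=v(p,q)$. Take $p_0=q-s$. Then $[p_0-s,p_0+s]\subseteq[0,1]$ and $\min\{p_0,1-p_0\}\ge h/2$.

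The law $Q_0$ consists of three uniform blocks. One outer block has mass at least $h/2$, and the other two blocks have mass at least $0.2$. Under $Q_x$, the outer masses change by $|x|$ and the middle mass by $2|x|$. Hence
$$
H^2(Q_x,Q_0)\le\chi^2(Q_x\|Q_0)\le(2/h+20+5)x^2\le27x^2/h .
$$
Apply Lemma 12 with $n=T/h$, then Lemma 13 and (9). Since $p_0+s/2=p$ and $s\le\bar{\mathcal E}_{\mathcal G}(T)$, we obtain (10).

*End intervals.* Suppose $[p,q]$ is $[0,s]$ or $[1-s,1]$, with $s\le1/(100T)$. Take $p_0=p$. Use a menu of two arms at which the function $g_0$ of Lemma 12 equals $0$ and $1$. The functions $sg_0$ and $s(1-g_0)$ give two instances that exchange $Q_0$ and $Q_s$.

These two laws are at total variation distance $2s$, so the two transcripts are at distance at most $1/50$. The two expected regrets therefore sum to at least $\frac{49}{50}T\,|\mathcal V(Q_s)-\mathcal V(Q_0)|$. By (9),
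$$
w(q)-w(p)\le15\,\mathfrak R/T+60s,
$$
which implies (10).

If $w$ is affine on $(0,1)$ but is not the identity, it jumps at an endpoint. Letting $s\downarrow0$ then gives $\mathfrak R\ge c_wT$. So (7) holds for every weight other than the identity.

**Step 5: all admissible intervals.** Let $s_0$ be the largest power of $\frac12$ not exceeding $1/(100T)$. Cut a $T$-admissible interval at the points $2^{-j}$ and $1-2^{-j}$ with $s_0\le2^{-j}\le\frac12$. This gives $O(\log T)$ pieces, all admissible by Lemma 6(a). A piece inside $[0,s_0]$ or $[1-s_0,1]$ obeys (10) by monotonicity of $w$.

Any other piece has length at most $\min\{v,\delta(v)\}$, where $v$ is its own value of $v(\cdot,\cdot)$. On its subintervals, $v$ drops by at most a factor of $2$. By (3), cutting it into $4000$ equal parts produces interior intervals as in Step 4. Summing (10),
$$
\Psi_w(T)\le C\log T\,\big(\mathfrak R/T+\bar{\mathcal E}_{\mathcal G}(T)\big).
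$$
Together with (6) and (7), this proves the lower bound. The remaining statements follow from (6) and Appendix C.1. ∎

## E Omitted Proofs from Section 5

### E.1 Proof of Corollary 4

Differentiation gives $w_\gamma'(x)\le C_\gamma(x^{\gamma-1}+(1-x)^{\gamma-1})$, and $w_\gamma'(x)\sim\gamma x^{\gamma-1}$ as $x\downarrow0$.

Since $q^\gamma-p^\gamma\le q^{\gamma-1}(q-p)$, the first fact yields $w_\gamma(q)-w_\gamma(p)\le C_\gamma v^{\gamma-1}(q-p)$ with $v=v(p,q)$. An admissible interval has length at most $\min\{v,\delta_T(v)\}$. This proves the upper bound in (2).

For the lower bound, use the interval $[h-\min\{h,\delta_T(h)\},\,h]$ when $h$ is below a small constant $h_\gamma$. By (3), larger $h$ raise the supremum by at most a constant factor.

If $\delta_T(h)=(h/T)^{1-\theta}$, the two terms of the minimum cross at $h_*=T^{-(1-\theta)/\theta}\ge1/T$. The expression in (2) is $h^\gamma$ below $h_*$ and $h^{\gamma-\theta}T^{\theta-1}$ above it. Its supremum is $\max\{h_*^\gamma,T^{\theta-1}\}$.

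Only $h\ge1/T$ matters, because $\delta_T(h)\ge h$ for smaller $h$. Logarithmic changes in $\delta_T$ change the supremum by logarithmic factors. Theorem 2 completes the proof. ∎

### E.2 Proof of Lemma 5

Let $\phi$ be the feature map of $1+\mathcal K$, and put $\Sigma_\pi=\mathbb E_\pi[\phi\otimes\phi]$ and $V_\pi=I+n\Sigma_\pi$. The class $\mathcal G$ contains the unit ball of this kernel. Conversely, a member with $\mathbb E_\pi g^2\le1$ has constant part at most $1+R$ in absolute value, and so has norm at most $3R$. The supremum defining the width therefore lies between $1$ and $4R$ times $\max_{a\in B}\|\phi(a)\|_{V_\pi^{-1}}$.

For the upper bound, select $n$ arms of $B$ greedily by posterior variance, and let $\pi$ be their empirical law. Variances decrease as arms are added, so the final maximal variance is at most the average selected variance. By the determinant identity, this is at most $C\gamma_n/n$.

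For the lower bound, let $\mu$ be the empirical law of a sequence attaining $\gamma_n$. For any $\pi$, put $X=n(\Sigma_\pi+\Sigma_\mu)$. Then $V_\pi\preceq I+X$ and $\|X\|\le4n$. Using $\log(1+x)\le\frac{x}{1+x}(1+\log(1+x))$,
$$
\max_a\|\phi(a)\|^2_{V_\pi^{-1}}\ge\frac{\operatorname{tr}\,X(I+X)^{-1}}{2n}\ge\frac{\log\det(I+X)}{2n(1+\log(1+4n))}\ge\frac{\gamma_n}{n(1+\log(1+4n))}.\qquad∎
$$

### E.3 Table 1 on the full action space

**Upper bounds.** The first row follows from Theorem 1 and (2), with $\delta_T(h)=\sqrt{kh/T}$.

For the two kernels, members of the class are uniformly Hölder. So there is a grid of size $T^{O(1)}$ such that rounding an arm to it changes every member by at most $1/T$. Intervals of length at most $1/T$ are admissible. By (1), rounding therefore changes the CPT value by at most $2/T+2\Psi_w(T)$.

Run `TLCB` on this grid. On $[0,1]^d$, the information gain is $O(n^{d/(2\nu+d)})$ for the Matérn kernel and polylogarithmic for the squared exponential kernel [JAT26, Corollary 7 and Table 1]. Lemma 5 and (2) give the stated rates.

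**Lower bounds.** Lemma 13 holds for infinite menus, with the same proof. For $w_\gamma$, the supremum in (2) is attained up to a constant on interior intervals $[h-c\min\{h,\delta_T(h)\},\,h]$. So only Steps 1–3 and the interior case of Step 4 are needed. It remains to find hard priors on the full action space.

- In dimension $k$, we have $\mathcal E_{\mathcal G}(n;\mathcal A)=\mathcal E_{\mathcal G}(n)$, so Lemma 12 applies with $B=\mathcal A$.
- For the squared exponential kernel, the two-point prior of Lemma 12 works on the cube for every $s\le10^{-2}n^{-1/2}$.
- The Matérn RKHS is the Sobolev space of order $\nu+d/2$. For small $s$, rescaling a smooth bump gives at least $cs^{-d/\nu}$ nonnegative members of height $s$ with disjoint supports, as in [Bul11]. Their uniform law has $\mathbb Eg(b)^2\le Cs^{2+d/\nu}$. It is a hard prior for horizon $n$ whenever $s\le c'n^{-\nu/(2\nu+d)}$.

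These heights match the upper bounds on the design width up to logarithms. ∎
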